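# PipeQuant: Explicit Worst-Case Vector Quantization with Cube-Root Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

With $b$ bits per coordinate, no quantizer for the unit ball of $\mathbb R^d$ has worst-case squared error below $4^{-b}$. TurboQuant comes within a factor $\sqrt3\pi/2\approx2.7$ of this value, on average over a random rotation shared by the encoder and the decoder. We construct a quantizer, PipeQuant, for which the factor is $1+d^{-2/3+\varepsilon}$, for every fixed $\varepsilon>0$, all large $d$ and all $b\le\log d$. The bound holds with certainty on every input, and no randomness is shared. The decoder is a fixed deterministic polynomial-time algorithm. The encoder is a zero-error algorithm with quasi-polynomial expected running time. Equivalently, we obtain an explicit covering of the ball whose description length is within $d^{1/3+\varepsilon}$ bits of the volume bound. Adding a shared rotation gives an unbiased inner product quantizer whose variance is optimal up to the same factor.

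## 1 Introduction

Vector quantization replaces a real vector by a short bit string from which its geometry can be recovered approximately. It is used to store model weights, attention caches and search indices. In these settings one wants a guarantee that does not depend on the distribution of the data.

Zandieh, Daliri, Hadian and Mirrokni [1] obtain such a guarantee by rotating the input at random and quantizing each coordinate. Their main theorem bounds the expected squared error by $\frac{\sqrt3\pi}{2}4^{-b}$. The constant amounts to a loss of $\Theta(d)$ bits. The bound is also an average over the rotation, so it does not apply to an input chosen after the rotation is fixed.

Optimal coverings of the ball have neither defect, but they are obtained by the probabilistic method and searched exhaustively. We give an explicit codebook that loses only $d^{1/3+\varepsilon}$ bits on every input and can be searched in quasi-polynomial time.

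### 1.1 Problem Definition

Let $\mathbb B^d$ be the Euclidean unit ball, and let $bd$ be a positive integer. A quantizer consists of an encoder $Q:\mathbb B^d\to\{0,1\}^{bd}$ and a decoder $Q^{-1}:\{0,1\}^{bd}\to\mathbb R^d$. Write $\tilde{\mathbf x}=Q^{-1}(Q(\mathbf x))$.

The quantizer is *explicit* if $Q^{-1}$ is computed from $d$, $b$ and the message by a deterministic polynomial-time algorithm, without advice or random setup. The encoder may toss private coins. We consider

$$D_{\max}:=\sup_{\mathbf x,\ \text{coins}}\|\mathbf x-\tilde{\mathbf x}\|^2,\qquad D_{\rm prod}:=\sup_{\mathbf x,\ \|\mathbf y\|=1}\mathbb E\,\langle\mathbf y,\tilde{\mathbf x}-\mathbf x\rangle^2 .$$

The first quantity dominates the mean-squared error (MSE) of [1]. For the second we also require $\mathbb E\tilde{\mathbf x}=\mathbf x$. The *redundancy* is the number $R$ for which $D_{\max}=4^{-(bd-R)/d}$.

### 1.2 Related Work

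**Rotation-based quantizers.** Rotation followed by scalar quantization appears in DRIVE and EDEN [2], before [1]. Feng et al. [3] and Lin, Mirrokni and Woodruff [4] obtain constant-factor guarantees with a Hadamard transform, the latter using pairwise independent dithers. Ann, Lee and Oh [5] lower the high-rate constant to $2.015$ and $1.770$ with blocks of two and three coordinates. All of these use shared randomness and lose $\Theta(d)$ bits.

**Efficient codes for random sources.** Polar codes [6], polar lattices [7] and sparse regression codes [8] approach the rate-distortion function on average over the source. For finite alphabets, large polarization kernels bring the loss at length $d$ down to $d^{1/2+\varepsilon}$ bits [9, 10]. These are the closest published efficient constructions that we know of.

**Coverings.** Coverings with redundancy $O(\log d)$ exist [11], but they are not explicit. Neither are the codebooks obtained by sampling and fixing shared coins, as in Newman's theorem [12]. In Hamming space, Potukuchi and Zhang [13] construct explicit coverings with relative gap $\tilde O(1/\log d)$ and ask for a gap $d^{-\Omega(1)}$. Our gap for the Euclidean ball is $d^{-2/3+\varepsilon}$.

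### 1.3 Overview of Techniques and Contributions

**MSE optimized PipeQuant.** Theorem 1 gives an explicit quantizer with
$$D_{\max}\le(1+d^{-2/3+\varepsilon})\,4^{-b}\qquad(0<b\le\log d).$$

The encoder samples a noisy copy of the input that satisfies as many linear equations as its entropy allows. It does so by repeatedly merging $K$ sequential sources into one. Each step of the $K$ sources is hashed, and the hash symbols are released one at a time until they determine that step.

The number of symbols needed varies widely, but it changes little between consecutive steps. The hashes of consecutive steps can therefore be released concurrently, staggered by $c$ time units. The information rate of the merged source then changes appreciably only about once in $c$ time units. For $K$ such sources, the one-step fluctuation is about $\sqrt{K/c}$, and the next merge needs this to be below $c$. So we may take $K\approx c^3$, and the final source lasts about $d^{1/3}$ steps.

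Explicitness requires all randomness used by the decoder to fit in the message. We draw the right-hand sides of the equations pairwise independently across groups. Even for one group, they would take about $\sqrt d$ bits. We reduce this to about $d^{1/3}$ by letting each group occasionally report its drift.

The construction uses several known ideas: recursive combining [6], sampling through random binning [14], solving for free symbols whose positions only the encoder knows [15], and staggered layouts [16].

**Inner product PipeQuant.** With a shared rotation and the rescaling of [2], Theorem 2 gives an unbiased quantizer with
$$D_{\rm prod}\le\frac{1+d^{-2/3+\varepsilon}}{d\,(4^b-1)}\qquad(1\le b\le\log d).$$
The corresponding bound in [1] is $\sqrt3\pi^2/(d\,4^b)$.

**Lower bounds and scope.** Theorem 3 records the standard bounds showing that both leading terms are optimal. Our results are asymptotic, and we report no experiments. The encoder is much slower than that of [1], and we do not obtain a deterministic or polynomial-time encoder.

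## 2 Preliminaries

Logarithms are binary unless a base is shown, and $v_{1:j}$ denotes the first $j$ entries of $v$. Distance between laws means total variation distance. Fix $0<\varepsilon<1/6$. We assume that $d$ is large in terms of $\varepsilon$, and implied constants may depend on $\varepsilon$. Set

$$\beta=\lceil1/\varepsilon\rceil,\quad \lambda=\lceil\log d\rceil^3,\quad c=\lambda^\beta,\quad K=c^3/\lambda^2,\quad q=2^{2c\lambda}.$$

The field $\mathbb F=\mathbb F_q$ can be constructed deterministically in time $\mathrm{poly}(\log q)$ [17]. A quantity is *negligible* if it is at most $2^{-\lambda+O(\log^2d)}$.

**Lemma 1 (random linear hashing).** Let $V\sim\mu$ on $\mathbb F^n$, and let $A$ be an independent uniform $n\times n$ matrix. Put $D(v)=-\log_q\mu(v)$ and $\omega_j=\mu\{v:(Av)_{1:j}=(AV)_{1:j}\}$.

- (a) For fixed $a\le n$, the distance of the law of $(AV)_{1:a}$ given $A$ from uniform has expectation at most $\Pr[D(V)<a+1]+q^{-1/2}$.
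- (b) Except with probability $n/q$, there are no $j$ and $v\ne V$ with $D(v)\le j-1$ and $(Av)_{1:j}=(AV)_{1:j}$.
- (c) Except with probability $4n2^{-\lambda}$, the number $\log_q(\omega_{j-1}/\omega_j)$ lies in $[0,2]$ for all $j\in[n]$, and lies within $1/c$ of $1$ whenever $j\le D(V)$.

*Proof.* Two distinct vectors agree on $j$ hash symbols with probability $q^{-j}$.

Part (a) is the leftover hash lemma. Restrict $\mu$ to its atoms of mass at most $q^{-a-1}$. The image of this restriction has expected squared $\ell_2$ distance at most $q^{-a-1}$ from the constant measure of the same mass. Now apply Cauchy–Schwarz.

Part (b) is a union bound, since at most $q^{j-1}$ vectors have $D(v)\le j-1$.

For (c), counting outcomes gives $\Pr[\omega_j/\omega_{j-1}<q^{-2}]\le1/q$ and $\Pr[\omega_j<2^{-\lambda}q^{-j}]\le2^{-\lambda}$. If $j\le D(V)$, then $\mathbb E_A\omega_j\le2q^{-j}$, so $\omega_j\le2^\lambda q^{-j}$ except with probability $2^{1-\lambda}$. Finally, $\log_q2^{2\lambda}=1/c$. ∎

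### 2.1 Streams

A *stream* of duration $T$ and width $w$ fills a prescribed set of at most $w$ slots with symbols of $\mathbb F$ at each time $t\in[T]$. Given the history, the symbols at time $t$ are independent, and all but at most one of them are uniform or constant. The history also designates some of them as *live*, and every symbol that is not live must be constant. On certain histories the stream *dies*, and its trajectory is then $\bot$.

For a complete trajectory $Z$, put
$$\iota(t)=-\log_q\Pr[Z(t)\mid Z(1),\dots,Z(t-1)],\qquad I(Z)=\sum_t\iota(t),$$
with $\iota=0$ outside $[T]$. Each stream comes with a deterministic *nominal profile* $\nu^0:\mathbb Z\to\mathbb R$.

**Definition 1 (regularity).** A trajectory is *regular* if it is complete, $\iota\le w+1$, and the function $\psi=\iota-\nu^0$ has the following property. There is a set $E\subset\mathbb Z$, with at most five points among any $c$ consecutive integers, such that for all $t\in\mathbb Z$ and $u\ge1$,

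$$|\psi(t+u)-\psi(t)|\le\begin{cases}5+\sqrt{u/c}&\text{always},\\ 2/c&\text{if }[t,t+u]\cap E=\emptyset.\end{cases}$$

## 3 PipeQuant: Explicit Quantization near the Volume Bound

Sections 3.1 and 3.2 show how to describe a sample from given laws $P_1,\dots,P_d$ on $\mathbb F$ to a decoder that does not know those laws. Sections 3.3 and 3.4 derive the two quantizers, and Section 3.5 gives the lower bounds.

### 3.1 Merging Streams

Let $N=K^k$ be the least power of $K$ that is at least $d$, and let $P_j$ be uniform for $d<j\le N$. We construct $K^{k-i}$ streams at each level $i=0,\dots,k$. Streams at the same level have the same slots and the same nominal profile.

At level $0$, stream $j$ emits one live symbol $Y_j\sim P_j$, called its *label*, at time $1$. We take $T_0=c$, $w_0=1$ and $\nu^0=0$. The trajectory is regular if $P_j(Y_j)\ge q^{-2}$, which fails with probability at most $1/q$.

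To pass from level $i$ to level $i+1$, write $T=T_i$ and $w=w_i$, and set

$$h=\min\{c^{k-i},\lfloor\sqrt{T+c}\rfloor+1\},\quad J=h^2,\quad W=2ch,\quad T'=T+c+2J,$$
$$n=K(w+1)+2W,\qquad T_{i+1}=cT'+W,\qquad w_{i+1}=2h.$$

**Groups and rounds.** Divide the level-$i$ streams into $K$ classes, each indexed by $\mathbb Z_G$, where $G=K^{k-i-1}$. For each class $\ell$, draw a uniform shift $\sigma_\ell\in\mathbb Z_G$ and a uniform delay $\phi_\ell\in\{0,\dots,c-1\}$. The $\ell$th input of group $g$ is stream $g+\sigma_\ell$ of class $\ell$.

For $p\in[T']$, *round* $p$ of a group is a vector $V(p)\in\mathbb F^n$. It lists the symbols of each input $\ell$ at time $p-\phi_\ell$, then $W$ new uniform *padding symbols*, then zeros. Its live coordinates are the live input symbols and the padding symbols.

Let $\mu_p$ be the law of $V(p)$ given the earlier rounds, when the inputs run independently. The *demand* of the round is $D(p)=-\log_q\mu_p(V(p))$.

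**Further seeds.** Draw the following once for the whole level, using fresh coins.

- A uniform matrix $A\in\mathbb F^{n\times n}$.
- Uniform $r',r''\in(\mathbb F^n)^{T'}$. Group $g$ uses the *dither* $r=r'+\theta_gr''$, where the $\theta_g\in\mathbb F$ are fixed and distinct. The dithers of any two groups are independent and uniform.
- A *reference* $m$. Choose a uniform stream from each class, and run independent copies of them with the delays $\phi_\ell$. If their demands are $D^*(p)$, set $m(p)=\min\{n,\lceil D^*(p)\rceil\}$. If a copy dies, set $m\equiv W$.

Let $\Sigma_i$ denote all shifts, delays, matrices, dithers and references used to define the streams up to level $i$.

**Drift correction.** Put $\xi(p)=\lceil D(p)\rceil-m(p)$ for $1\le p\le T+c$, and $\xi(p)=0$ for all other integers $p$. The same formula also holds for $T+c<p\le T'$, where both terms equal $W$. Let $\bar\xi$ interpolate $\xi$ linearly between multiples of $J$, and define

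$$f(p)=m(p)+\lfloor\bar\xi(p-J)\rfloor+1-W/2.\tag{1}$$

Thus $f(p)$ is determined by the reference and the rounds before $p$. The whole function $f$ is determined by $m$ and the group's *reports*, which are the values of $\xi$ at the multiples of $J$ in $[T+c]$.

> **Algorithm 1: the merged stream of a group.**
>
> Round $p$ owns a *window*, consisting of one slot at each of the times $cp+1,\dots,cp+W$. Its *prefix* is $r(p)_{1:f(p)}$ followed by the symbols emitted so far in its window. A vector $v$ *matches* if $Av$ begins with this prefix.
>
> Rounds close in order. The first round that is not closed is *active*, and later rounds are *waiting*. Let $a_p$ be the length of the prefix when round $p$ becomes active. At each time:
>
> 1. Each slot of a waiting round receives a uniform symbol, which is live.
> 2. Each slot of a closed round $p$ receives the next entry of $AV(p)$, which is not live.
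> 3. The slot of the active round $p$, if present, receives the next entry of $Av$, where $v\sim\mu_p$ is conditioned to match. This symbol is live if its row of $A$, restricted to the live coordinates of the round, is outside the span of the preceding restricted rows.
> 4. If step 3 emitted a symbol, let $j$ be the new prefix length. If exactly one matching $v$ has $\lceil-\log_q\mu_p(v)\rceil+1=j$, close the round with $V(p)=v$ and advance the inputs with these values.
>
> The stream dies if an input dies or the active round has no slots left. It also dies if, when a round $p$ becomes active, any of the following holds: $f(p)\notin[0,n-W]$; no vector in the support of $\mu_p$ matches; the first $a_p$ rows of $A$ are dependent on the live coordinates.

This is a stream in the sense of Section 2.1. In particular, an active symbol that is not live is constant, because $\mu_p$ is constant outside the live coordinates. Its nominal profile is
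$$\nu^0(t)=\#\{p\in[T']:cp<t\le cp+W/2\}.$$

Given the seeds, a complete merged trajectory determines all the rounds, and hence the input trajectories. By (1), round $p$ closes at time

$$\tau_p=cp+W/2+\delta_p,\qquad \delta_p:=\xi(p)-\lfloor\bar\xi(p-J)\rfloor.\tag{2}$$

We use (2) to define $\tau_p$ for all integers $p$, also when the inputs run independently. Note that $\delta_p=0$ outside $[T']$.

Let $\pi_i$ be the largest probability that a level-$i$ stream is not regular. The probability is over $\Sigma_i$ and the stream's own law.

**Lemma 2 (demands vary slowly).** Fix $g$, draw the seeds, and run the inputs of group $g$ independently. Except with probability $d^{O(1)}(\pi_i+2^{-\lambda})$, all inputs are regular and

$$|\delta_p|\le W/20,\qquad|\delta_{p+u}-\delta_p|\le c\sqrt u/10\qquad(p\in\mathbb Z,\ u\ge1).\tag{3}$$

*Proof.* Condition on $\Sigma_i$. Because the shifts are uniform, the input trajectory and the reference trajectory from class $\ell$ are identically distributed. All $2K$ trajectories are independent of each other and of the delays. Averaged over $\Sigma_i$, they are all regular except with probability $2K\pi_i$. We work on this event.

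Fix $p$ and $u$. Let $X_\ell$ and $X_\ell^*$ be the increments of $\psi$ over $[p-\phi_\ell,p+u-\phi_\ell]$ for the two trajectories of class $\ell$. The nominal profiles cancel, so
$$\Big|\xi(p+u)-\xi(p)-\sum_\ell(X_\ell-X^*_\ell)\Big|\le2.$$

We claim that $\sum_\ell(X_\ell-X_\ell^*)^2=O(Ku/c)$, except with probability $2^{-\lambda}$. For $u\ge c$, this follows directly from regularity. For $u<c$, the $\ell$th interval meets one of the two exceptional sets with probability at most $10(u+1)/c$ over $\phi_\ell$. Since $K/c\ge\lambda$, a Chernoff bound shows that this happens for only $O(Ku/c)$ classes, with the stated probability. Each such class contributes at most $144$, and each other class at most $16/c^2$. This proves the claim.

Swapping the two trajectories of a class preserves their joint law, regularity and the sum of squares. So the signs of the differences are conditionally independent and uniform. By Hoeffding's inequality, except with probability $2^{-\lambda}$, their sum has absolute value
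$$O\big(\sqrt{\lambda Ku/c}\big)=O\big(c\sqrt{u/\lambda}\big).$$
A union bound over pairs in $[0,T+c+1]$ now gives $|\xi(p+u)-\xi(p)|\le c\sqrt u/100$ for all $p$ and $u$.

The value $\bar\xi(p-J)$ is an average of values of $\xi$ within distance $2J$ of $p$. Hence $|\delta_p|\le c\sqrt{2J}/100+1\le W/20$.

An increment of $\bar\xi$ over distance $u$ is at most $c\sqrt{3u}/100$ in absolute value. For $u\le J$, this holds because the slopes are at most $c/(100\sqrt J)$. For $u>J$, the increment is an average of increments of $\xi$ over distances at most $3u$. The second part of (3) follows. ∎

Fix all seeds through the current merge except its dithers. For a given group, let $\mathcal P$ be the law of the sequence of rounds when the inputs run independently. Let $\mathcal Q$ be the law of the sequence produced by Algorithm 1 with a uniform dither. In both laws, death gives the outcome $\bot$.

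**Lemma 3 (merging preserves the law).** At every level, $\pi_i$ is negligible. For every group, the expected distance between $\mathcal P$ and $\mathcal Q$ is negligible.

*Proof.* We show that this expected distance and $\pi_{i+1}$ are both at most $d^{O(1)}(\pi_i+2^{-\lambda})$. This suffices, because $\pi_0\le1/q$ and $k=O(\log d)$.

*The windows fit.* Under $\mathcal P$, define $a_p$ from the closing times (2), with $a_1=f(1)$. It depends only on the reference and earlier rounds, and not on $A$. On the event of Lemma 2, every round satisfies

$$0\le f(p)\le n-W,\qquad a_p+1\le D(p),\qquad\lceil D(p)\rceil+1\le f(p)+W.\tag{4}$$

Indeed, $W\le D(p)\le K(w+1)+W$ and $\lceil D(p)\rceil+1=f(p)+W/2+\delta_p$. These give the first and third conditions. The second follows from
$$\lceil D(p)\rceil+1-a_p\ge\min\{\tau_p-\tau_{p-1},\ \tau_p-cp\}\ge0.9c.$$

*Coupling.* Suppose the two processes agree on the rounds before $p$. Let $e_p$ be the conditional $\mathcal P$-probability that (4) fails. We may assume the first condition of (4), since otherwise $e_p=1$.

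Under $\mathcal Q$, the prefix at activation is uniform on $\mathbb F^{a_p}$. Its entries are uniform and have not been consulted before. All further symbols, up to closing, are drawn from their exact conditional laws under $\mu_p$.

Let $\eta_p$ be the distance from uniform of $(AV(p))_{1:a_p}$ under $\mu_p$. We can couple the two prefixes, and then all further symbols, except with probability $\eta_p$. If the first $a_p$ rows are dependent on the live coordinates, the hashed prefix lies in a proper affine subspace, so $\eta_p\ge1/2$. Otherwise, a successfully coupled round closes with the correct vector provided that (4) and Lemma 1(b) hold.

The coupling therefore fails in this round with probability at most $3\eta_p+e_p$, plus the probability of the exception in Lemma 1(b). The distance between $\mathcal P$ and $\mathcal Q$ is at most the sum of these bounds, averaged over $\mathcal P$-histories. Those histories are independent of $A$. By Lemma 1, the expected distance is thus at most
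$$\sum_pO\big(\mathbb Ee_p+nq^{-1/2}\big),$$
and Lemma 2 gives the required bound.

*Regularity of the output.* Put $\nu(t)=\#\{p\in[T']:cp<t\le\tau_p\}$. A waiting symbol contributes $1$ to the output's $\iota(t)$, and a closed symbol contributes $0$. The active symbol in row $j$ contributes $\log_q(\omega_{j-1}/\omega_j)$.

Suppose that (3) holds and that Lemma 1(c) holds in every round. This event depends only on the rounds and the fixed seeds. Its failure probability under $\mathcal Q$ therefore obeys the required bound, by the distance estimate just proved.

On this event, $|\iota(t)-\nu(t)|\le1$ for all $t$, so $\iota\le w_{i+1}+1$. Moreover, $|\iota(t)-\nu(t)|\le1/c$ unless $t\in\{\tau_p-1,\tau_p\}$ for some $p$. Take
$$E=\bigcup_p\{\tau_p-1,\ \tau_p,\ cp+W/2\}.$$
The $\tau_p$ are at least $0.9c$ apart, so $E$ has at most five points among any $c$ consecutive integers.

The increment of $\nu-\nu^0$ from $t$ to $t+u$ is the number of points $cp+W/2$ in $[t,t+u)$, minus the number $z$ of points $\tau_p$ there. Here $p$ ranges over $\mathbb Z$. The increment vanishes if the interval avoids $E$, which gives the second bound in Definition 1.

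In general, the first count is within $1$ of $u/c$. By (3),
$$u/c\le z+1+\tfrac1{10}\sqrt{z+1},\qquad\text{and}\qquad u/c\ge z-1-\tfrac1{10}\sqrt{z-1}\ \text{ if }z\ge1.$$
Hence $|z-u/c|\le2+\sqrt{u/c}$. The increment of $\iota-\nu^0$ is therefore at most $5+\sqrt{u/c}$ in absolute value. ∎

### 3.2 Describing a Sample without Shared Randomness

Regard the $N$ labels and all padding symbols as variables. The seeds and reports determine every function $f$. They therefore express every symbol of every stream as a linear form in the variables. The *frozen equations* are
$$(AV(p))_{1:f(p)}=r(p)_{1:f(p)},$$
taken over all groups and rounds.

> **Algorithm 2: sampling with a short description.**
>
> **Encode.** Draw the seeds level by level. Run the single level-$k$ stream, which determines all lower trajectories. If it dies, report failure and set all trajectories to $\bot$. Otherwise send the seeds, the reports, and the values of the free variables in the reduced row echelon form of the frozen equations.
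>
> **Decode.** Rebuild the frozen equations from the seeds and reports. Solve for the remaining variables, and output $Y_1,\dots,Y_d$.

The message is self-delimiting, and the decoder makes no use of the laws $P_j$.

**Lemma 4 (full rank).** If the encoder does not fail, the linear forms in the frozen equations are independent.

*Proof.* We prove the following statement by induction on the level. For each live symbol of a stream, emitted at time $t$, there is an assignment to the variables below that stream such that:

- all frozen forms at or below the stream vanish;
- the chosen symbol equals $1$;
- all other symbols of the stream at times up to $t$ vanish.

This is clear at level $0$. Suppose it holds for the inputs of a group. By linearity, we can give $V(p)$ any value supported on its live coordinates, while all earlier rounds and all lower frozen forms vanish. Call such an assignment a *move in round $p$*.

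Consider a live output symbol at time $t$, belonging to row $j$ of round $p$. On the live coordinates, row $j$ is outside the span of the preceding rows. For an active symbol this is the definition, and for a waiting symbol it follows from $j\le a_p$. Choose a move that makes row $j$ equal to $1$ and the preceding rows zero.

For $p'=p+1,p+2,\dots$ in order, add a move in round $p'$ that makes its first $a_{p'}$ rows zero. This is possible because those rows are independent on the live coordinates. They include the frozen rows and all symbols of window $p'$ emitted by time $t$. This completes the induction.

Taking moves in increasing order of rounds also gives the group's frozen forms any prescribed values, while all lower frozen forms vanish. So each group raises the rank by the number of its equations. ∎

**Proposition 1 (performance guarantee: Algorithm 2).** The decoder runs in deterministic polynomial time, and the encoder runs in time $2^{(\log d)^{O(1/\varepsilon)}}$. For all laws $P_1,\dots,P_d$:

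- (a) For $j\ne j'$, the law of $(Y_j,Y_{j'})$ is within negligible distance of $P_j\times P_{j'}$.
- (b) Except with negligible probability, the encoder does not fail and the message has at most
$$\sum_{j=1}^d\log\big(qP_j(Y_j)\big)+d^{1/3+\varepsilon}\quad\text{bits}.$$

*Proof.* *Marginals.* Select one or two level-$i$ streams as a function of $\Sigma_i$. We claim that the joint law of $\Sigma_i$ and their trajectories in Algorithm 2 is negligibly far from the law obtained by running the selected streams independently.

The claim is exact for $i=k$. Suppose it holds at level $i+1$. The selected level-$i$ streams lie in at most two groups, which are determined by $\Sigma_i$ and the shifts. By hypothesis, we may run the merged streams of those groups independently.

Their dithers are independent and uniform. After averaging over the dithers, their sequences of rounds are therefore independent, with the respective laws $\mathcal Q$. Lemma 3, summed over all groups, lets us replace each $\mathcal Q$ by $\mathcal P$. This proves the claim, and the case $i=0$ is (a).

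*Number of free variables.* Consider a group with input trajectories $Z_1,\dots,Z_K$, rounds $V$ and complete output $Z'$. To produce $V$, the dither must agree with $AV$ in the frozen positions, and the stream must emit $Z'$. Unused dither entries play no role. Hence
$$\mathcal P(V)=q^{-WT'-\sum_\ell I(Z_\ell)},\qquad\mathcal Q(V)=q^{-\sum_pf(p)-I(Z')}.$$

The event $\mathcal Q(V)>(1+1/N)\mathcal P(V)$ has $\mathcal Q$-probability at most $N+1$ times the distance between the two laws. By Lemma 3 and the claim above, except with negligible probability every group in Algorithm 2 satisfies
$$WT'-\sum_pf(p)\le I(Z')-\sum_\ell I(Z_\ell)+1/N.$$

Sum this over the fewer than $N$ groups. The right side telescopes. The top trajectory is regular except with negligible probability, and then its information is at most $T_k(w_k+1)$. By Lemma 4, the number of free variables is at most

$$\sum_{j=1}^d\log_q\big(qP_j(Y_j)\big)+T_k(w_k+1)+1.\tag{5}$$

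*Overhead.* Since $h\le\sqrt{2T}+1$, we have $T_{i+1}\le8cT_i$. Put $M=c(8c)^k$, so that $T_ic^{k-i}\le M$. As $K=c^{3-2/\beta}$,
$$M=d^{1/(3-2/\beta)+o(1)}\le d^{1/3+\varepsilon/2}.$$

At level $i$ we have both $n=O(Kc\cdot c^{k-i})$ and $n=O(K\sqrt{T_i})$. So the $2T'n$ dither symbols, the $n^2$ matrix entries, the reference, the shifts and the delays take $M\,\mathrm{polylog}\,d$ bits.

If $h\ne c^{k-i}$, then $J>T+c$ and there are no reports. Otherwise the number of reports at this level is at most
$$K^{k-i-1}\cdot2T_i/c^{2(k-i)}\le2T_ic^{k-i}\le2M.$$
Each report is an integer in $[-n,n]$. Finally, $T_k(w_k+1)\le(2c+1)M$. Multiplying (5) by $\log q$ and adding these costs over all levels proves (b).

*Time.* There are polynomially many variables, equations and symbols, and the decoder performs Gaussian elimination. Each $\mu_p$ has at most $K$ coordinates that are neither uniform nor constant. The encoder enumerates their at most $q^K$ values, and for each one solves a linear system in the uniform coordinates. This computes the conditional laws and tests of Algorithm 1. The total time is $q^{O(K)}\mathrm{poly}(d)$. ∎

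As in [1], we count operations on real numbers at unit cost. The decoder below uses them only for a table of Gaussian probabilities and for rescaling, where polynomial precision suffices.

### 3.3 MSE Optimal PipeQuant

We apply Proposition 1 to the Gaussian test channel. The resulting message length fluctuates on the scale $\sqrt{bd}$, which exceeds the redundancy we are aiming for. However, a shorter message comes with a correspondingly larger error, and a second stage can spend the unused bits.

**Lemma 5 (one stage).** Let $R=2\lceil d^{1/3+\varepsilon}\rceil$. There is an explicit decoder with the following property. Given $\|\mathbf x\|\le2$ and an integer $B\in[100,d\log d]$, a zero-error encoder finds an integer $L\in[B-9\sqrt B,B]$ and a self-delimiting message of at most $L+R$ bits such that
$$\|\mathbf x-\tilde{\mathbf x}\|\le2^{-L/d}\|\mathbf x\|+2d^{-4}.$$
Its expected running time is $2^{(\log d)^{O(1/\varepsilon)}}$.

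*Proof.* The case $\mathbf x=0$ is handled by a flag. Otherwise put
$$\mathbf a=\sqrt d\,\mathbf x/\|\mathbf x\|,\qquad B_0=B-4\sqrt B,\qquad\Delta=4^{-B_0/d}\ge d^{-2},\qquad\rho=1-\Delta.$$
Let $\varphi$ be the density of $\mathcal N(0,\rho)$, and let $\varphi_j$ be that of $\mathcal N(\rho a_j,\rho\Delta)$. Direct calculation gives

$$\ln\frac{\varphi_j(z)}{\varphi(z)}=\frac12\ln\frac1\Delta+\frac{a_j^2}2-\frac{(a_j-z)^2}{2\Delta}.\tag{6}$$

Define
$$\Lambda(\mathbf z)=\sum_j\log\frac{\varphi_j(z_j)}{\varphi(z_j)}=B_0+\frac{\log e}2\Big(d-\frac{\|\mathbf a-\mathbf z\|^2}\Delta\Big).$$
The inequality $t\le e^{t-1}$ yields

$$\|\mathbf a-\mathbf z\|^2\le d\,4^{-\Lambda(\mathbf z)/d}.\tag{7}$$

If the $z_j\sim\varphi_j$ are pairwise independent, then $\|\mathbf a-\mathbf z\|^2$ has mean $d\Delta$ and variance $d\rho\Delta^2(4\Delta+2\rho)\le4d\rho\Delta^2$. Since $d\rho\le2B_0\ln2$, it follows that
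$$\mathbb E(\Lambda-B_0)^2\le(2\log e)B_0<2.9B_0.\tag{8}$$

Divide $[-d,d]$ into $2d^6$ cells of length $d^{-5}$. Allocate $\lceil(q-2d^6)\int_C\varphi\rceil$ distinct labels to each cell $C$, in consecutive blocks. At most $q$ labels are used. To sample from $P_j$, draw from $\varphi_j$ conditioned on $[-d,d]$, and choose a uniform label of the resulting cell.

Run Algorithm 2 on these laws. Also send $B$ and an approximation to $\|\mathbf x\|$ within $d^{-5}$. The decoder multiplies the vector of cell midpoints by this approximation and divides by $\sqrt d$.

For the analysis, draw each $z_j$ independently from $\varphi_j$ conditioned on the cell of $Y_j$. On $[-d,d]^d$, the function $\Lambda$ is a sum of polynomially bounded functions of single coordinates. By Proposition 1(a) and the Gaussian tail bound, (8) changes by only $o(1)$. So $|\Lambda-B_0|\le4\sqrt B$ with probability at least $3/4$.

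The expression (6) varies by $O(d^{-2})$ within a cell. Therefore $\sum_j\log(qP_j(Y_j))\le\Lambda(\mathbf z)+1$. By Proposition 1(b) and (7), with probability at least $2/3$ all the conclusions hold for $L=\lfloor\Lambda\rfloor$.

The encoder decodes its own message and checks whether some permitted $L$ satisfies the length and error bounds. It repeats with fresh coins until one does. ∎

> **Algorithm 3: PipeQuant for MSE, with $B=bd\le d\log d$.**
>
> If $B\le4R$, the reconstruction is $0$. Otherwise:
>
> 1. Apply Lemma 5 to $\mathbf x$ with budget $B-3R$, obtaining $L_1$ and $\tilde{\mathbf x}_1$.
> 2. Apply it to $\mathbf x-\tilde{\mathbf x}_1$ with budget $B'=B-2R-L_1$, obtaining $L_2$ and $\tilde{\mathbf x}_2$.
> 3. Concatenate the two messages and pad to $B$ bits.
>
> The decoder returns $\tilde{\mathbf x}_1+\tilde{\mathbf x}_2$, or $0$ on a malformed message.

**Theorem 1 (performance guarantee: MSE).** For every $\varepsilon>0$, all $d\ge d_0(\varepsilon)$ and all $0<b\le\log d$, there is an explicit quantizer with $bd$ bits such that, for every $\mathbf x\in\mathbb B^d$ and every output of the encoder,
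$$\|\mathbf x-\tilde{\mathbf x}\|^2\le\big(1+d^{-2/3+\varepsilon}\big)\,4^{-b}.$$
For $\varepsilon<1$, the expected encoding time is $2^{(\log d)^{O(1/\varepsilon)}}$.

*Proof.* We may assume $\varepsilon<1/6$. Use Algorithm 3 with $\varepsilon/2$ in place of $\varepsilon$, so that $R=O(d^{1/3+\varepsilon/2})$. If $B\le4R$, the squared error is at most $1\le4^{-b}4^{4R/d}$, which suffices.

Otherwise $L_1\ge0$, so the residual has norm at most $2$. The two messages together have at most $L_1+L_2+2R\le B$ bits. Also $R\le B'\le R+9\sqrt B$, so $9\sqrt{B'}=O((d\log d)^{1/4})\le R$. Hence $L_1+L_2\ge B-3R$. Since $2^{-b}\ge1/d$,
$$\|\mathbf x-\tilde{\mathbf x}\|\le2^{-(L_1+L_2)/d}+4d^{-4}\le2^{-b}\big(2^{3R/d}+4d^{-3}\big).$$
Squaring proves the theorem. ∎

For $b>\log d$, apply Theorem 1 repeatedly to the residual, rescaled by its guaranteed bound. This gives
$$D_{\max}\le(1+d^{-2/3+\varepsilon})^{\lceil b/\lfloor\log d\rfloor\rceil}\,4^{-b}.$$

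### 3.4 Inner-product Optimal PipeQuant

In this subsection only, the encoder and decoder share a uniformly random orthogonal matrix $\Pi$, as in [1]. We remove the bias by the rescaling of [2]; see also [5].

For $\mathbf x\ne0$, apply Theorem 1, with $\varepsilon/2$, to $\mathbf v=\Pi\mathbf x/\|\mathbf x\|$, reserving $O(\log d)$ bits. Let $\mathbf u$ be the decoded vector normalized to unit length. Use the reserved bits to send $\kappa$, an unbiased random rounding of $\|\mathbf x\|/\langle\mathbf v,\mathbf u\rangle$ to an adjacent multiple of $d^{-4}$. The reconstruction is $\kappa\Pi^\top\mathbf u$. For $\mathbf x=0$, send $\kappa=0$.

**Theorem 2 (performance guarantee: inner products).** For $d\ge d_0(\varepsilon)$ and $1\le b\le\log d$, this quantizer uses $bd$ bits, is unbiased, and satisfies
$$D_{\rm prod}\le\frac{1+d^{-2/3+\varepsilon}}{d\,(4^b-1)}.$$

*Proof.* Theorem 1 bounds the squared error for $\mathbf v$ by $\Delta=(1+O(d^{-2/3+\varepsilon/2}))4^{-b}\le1/2$. Hence $\langle\mathbf v,\mathbf u\rangle\ge\sqrt{1-\Delta}$. In particular, the scale lies in $[0,2]$ and fits in the reserved bits.

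Before the scale is rounded, the error $\mathbf e$ is orthogonal to $\mathbf x$ and satisfies $\|\mathbf e\|^2\le\Delta/(1-\Delta)$. Its law is invariant under orthogonal maps fixing $\mathbf x$. Thus $\mathbb E\mathbf e=0$, and for every unit vector $\mathbf y$,
$$\mathbb E\langle\mathbf y,\mathbf e\rangle^2\le\frac{\Delta}{(1-\Delta)(d-1)}.$$
Rounding preserves the mean and adds at most $d^{-8}$ to the variance. Since $4\le4^b\le d^2$, the bound follows. ∎

### 3.5 Lower Bounds

The following standard argument shows that neither leading term can be improved. For the version on the sphere, see [5].

**Theorem 3 (volume bounds).** Every quantizer on $\mathbb B^d$ with $bd$ bits, even with shared randomness, has $D_{\max}\ge4^{-b}$. If it is unbiased, then
$$D_{\rm prod}\ge\frac1{(d+2)(4^b-1)}.$$

*Proof.* Let $\mathbf x$ be uniform in the ball, and put $s=\mathbb E\|\mathbf x\|^2=d/(d+2)$. Condition on the decoder's coins. For any scalar $\alpha$, comparing volumes gives
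$$\Pr[\|\mathbf x-\alpha\tilde{\mathbf x}\|\le t]\le2^{bd}t^d.$$
Taking $\alpha=1$ proves the first claim. Integrating gives $\mathbb E\|\mathbf x-\alpha\tilde{\mathbf x}\|^2\ge s4^{-b}$.

Suppose the quantizer is unbiased, with finite $v=\mathbb E\|\tilde{\mathbf x}-\mathbf x\|^2$. The left side then equals $(1-\alpha)^2s+\alpha^2v$, whose minimum over $\alpha$ is $sv/(s+v)$. Hence $v\ge s/(4^b-1)$. Some coordinate direction carries at least a $1/d$ fraction of this error. ∎
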